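# On the Cost of a Correct Parametric Bootstrap Interval in One-Parameter Exponential Families

Claude

*Autonomous unpublished manuscript*

## Abstract

A parametric bootstrap interval runs from the $m_l$-th to the $m_u$-th of $m$ ordered bootstrap estimates. For a symmetric estimator of a normal mean with known variance, its coverage probability is $(m_u-m_l)/(m+1)$ at every sample size $n$. For a proportion, the usual estimators give a zero confidence coefficient. We study how far the normal result extends when only the estimator is changed. The estimator may be randomized but may not depend on $m$ or on the nominal level.

For the mean of any one-parameter natural exponential family on a compact parameter interval, including a proportion on $[0,1]$, we construct an estimator whose interval has coverage at least $(m_u-m_l)/(m+1)$ for every $n$, $m$, level and parameter value. At interior points its expected length exceeds the normal-theory value by a relative amount $O(n^{-1/3})$. This order is optimal in every nonnormal family, on average over any interval of interior points, among stochastically increasing estimators whose two one-sided errors are at most nominal at all levels as $m\to\infty$. For a gamma mean and continuously distributed scale-equivariant estimators, the same order is attained, and it is forced by the two-sided coverage requirement alone.

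*Keywords:* Binomial distribution; Confidence coefficient; Expected length; Randomized estimator; Siegmund duality.

## 1 Introduction

The percentile method turns any point estimator into a confidence interval by resampling and sorting. Wang, Yu and Zhang (2024) assessed it at a fixed sample size through exact formulas for the coverage probability and the expected length. For a normal mean with known $\sigma$, their Theorem 1 shows that the parametric bootstrap interval based on the sample mean satisfies

$$
Cover=\frac{m_u-m_l}{m+1},\qquad EL=A(n,m,\alpha)\,\sigma, \tag{1}
$$

where $A(n,m,\alpha)$ is an explicit multiple of $n^{-1/2}$. The coverage formula holds for any estimator with a symmetric, parameter-free error density. It equals the nominal level $1-\alpha$ when $(m+1)\alpha/2$ is an integer, e.g., for $(m,\alpha)=(999,0.05)$. Their intervals for proportions, in contrast, have a zero confidence coefficient, in agreement with the general negative result of Wang (2013).

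Since the estimator is left open in their theorem, two questions arise. Can some estimator deliver the coverage in (1) in a skewed or discrete model? If so, how close to the length in (1) can it come? We answer both for one-parameter exponential families. On a compact parameter interval the coverage can always be delivered, by moving the maximum likelihood estimator (MLE) a random distance of order $n^{-2/3}$. This lengthens the interval by a factor $1+O(n^{-1/3})$. Outside the normal family, no stochastically increasing estimator with correct one-sided errors at all levels achieves a smaller order.

The classical exactness result for the percentile method assumes a monotone transformation to a symmetric location model (see Efron and Tibshirani, 1993, Chapter 13), and Hall (1986) studied the effect of a finite $m$. Without such a transformation, the usual remedies alter the method. Efron (1987) adjusts the percentiles and obtains second-order accuracy. Orso et al. (2024) replace resampling by a matching equation, which is exact in certain continuous models. For a proportion, Stevens (1950) obtains exact coverage by inverting randomized tests, and Thulin (2014a) adds noise to the count to reduce the oscillation of coverage. In this paper the percentile method itself is unchanged.

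In a location model our problem is close to that of symmetrizing a random variable by independent noise. Kagan et al. (1999) showed that, for one asymmetric binary variable, the noise needs at least the variance of the variable itself. To our knowledge, neither the construction nor the lower bound below has appeared before.

Section 2 characterizes the monotone estimators with correct one-sided errors. Section 3 constructs such estimators and Section 4 gives the lower bound. Section 5 treats a gamma mean, and Section 6 discusses the scope of the results. The proofs are collected in the Appendix.

## 2 A general condition for a parametric bootstrap interval to have a correct coverage probability

Let the sample $\underline y=\{y_1,\dots,y_n\}$ have law $P_\theta$, where $\theta$ ranges over an interval $\Theta$ and $\theta\mapsto P_\theta$ is continuous in total variation. An estimator is a function $Q=Q(\underline y,U)$ with values in $\Theta$, where $U$ is an independent uniform variable. It does not depend on $(m,\alpha)$. Write $F_\theta(x)=P_\theta(Q\le x)$.

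The interval is obtained in four steps. i) Compute $Q$. ii) Draw a sample from $P_Q$ and a new $U$, and compute the estimate $Q^B_1$ from them. iii) Repeat ii) independently to get $Q^B_1,\dots,Q^B_m$. iv) Report

$$
C_Q=[Q^B_{(m_l)},Q^B_{(m_u)}],\qquad m_l=[m\alpha/2]+1,\quad m_u=m+1-m_l .
$$

We consider only pairs $(m,\alpha)$ with $m_l<m_u$.

Let $F_B(\cdot,m,h)$ and $p_B(\cdot,m,h)$ be the cumulative distribution function (CDF) and the mass function of $Bino(m,h)$, and put

$$
w(h)=F_B(m_u-1,m,h)-F_B(m_l-1,m,h).
$$

Then $w(h)=w(1-h)$, $w(0)=0$ and $\int_0^1w=(m_u-m_l)/(m+1)$. Also, $w'(h)=m[p_B(m_l-1,m-1,h)-p_B(m_u-1,m-1,h)]$ is negative on $(1/2,1)$. Conditioning on $Q$, as in Wang, Yu and Zhang (2024), gives

$$
Cover_{C_Q}(\theta)=E_\theta\, w(F_Q(\theta)),\qquad EL_{C_Q}(\theta)=E_\theta\int_\Theta w(F_Q(x))\,dx . \tag{2}
$$

The first formula requires that $\theta$ be an atom of no $F_x$. In this notation $A(n,m,\alpha)=n^{-1/2}\int w(\Phi(z))dz$, where $\Phi$ is the standard normal CDF. Its density is denoted by $\phi$.

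**Definition 1.** Fix $n$. The estimator $Q$ is

- *monotone* if $F_\theta(x)$ is nonincreasing in $\theta$ for each $x$;
- *tail-correct* if, for each interior $\theta$ and each $\alpha\in(0,1)$, both $P_\theta(Q^B_{(m_l)}>\theta)$ and $P_\theta(Q^B_{(m_u)}<\theta)$ have upper limit at most $\alpha/2$ as $m\to\infty$;
- *self-dual* if

$$
F_\theta(x)+F_x(\theta)=1\quad\text{for all interior points }\theta,x\text{ of }\Theta. \tag{3}
$$

The last name is used because (3) says that the Markov kernel from $\theta$ to $Q$ is its own dual in the sense of Siegmund (1976). For an equivariant estimator of a location parameter, (3) says that the error distribution is continuous and symmetric.

**Theorem 1.** *Fix $n$.*

*(a) $Q$ is monotone and tail-correct if and only if it is self-dual.*

*(b) If $Q$ is self-dual, then*

$$
Cover_{C_Q}(\theta)\ge\frac{m_u-m_l}{m+1}\quad\text{for all }\theta\in\Theta\text{ and all }(m,\alpha), \tag{4}
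$$

*with equality when $\Theta$ is open.*

*(c) Let $\Theta$ be open, $Q$ monotone and every $F_\theta$ continuous. Suppose that, for each $x\in\Theta$, $F_\theta(x)$ tends to 1 and 0 as $\theta$ tends to the lower and upper ends of $\Theta$, respectively. Then (4) implies that $Q$ is self-dual.*

Under the conditions of (c), an interval that satisfies (4) has equality throughout. In particular, among continuously distributed equivariant estimators of location, the symmetry assumed by Wang, Yu and Zhang (2024) is necessary for their coverage formula.

## 3 Two bootstrap intervals for a proportion and for other exponential-family means

From now on, $y_1,\dots,y_n$ are i.i.d. with density $\exp\{\eta y-\kappa(\eta)\}$ with respect to a nondegenerate measure, and $\eta$ lies in the interior of the natural parameter space. The parameter of interest is the mean $\theta=\kappa'(\eta)$, and the variance is $V(\theta)=\sigma^2(\theta)=\kappa''(\eta)$. In the Bernoulli family we also admit $\theta=0$ and $\theta=1$. Let $T=\sum y_i=n\bar y$.

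In this section $\Theta=[a,b]$ is compact. The MLE $\hat\theta$ is then the point of $\Theta$ nearest to $\bar y$.

Self-dual estimators can be produced as follows. Take a real function $K$ with $K(t,t')+K(t',t)=1$, and set

$$
\psi(t,x)=E_xK(t,T'), \tag{5}
$$

where $T'$ is the total of a sample from $P_x$. Suppose that $\psi(t,\cdot)$ is a continuous nondecreasing map from $[a,b]$ to $[0,1]$ for every $t$. Given $T=t$, draw $Q$ with CDF $\psi(t,x)$ for $a\le x<b$, and put the remaining mass at $b$. For interior $x$ we then have $F_\theta(x)=EK(T,T')$, with independent totals from $P_\theta$ and $P_x$. Hence (3) holds. The function $K$ itself need not be monotone or lie in $[0,1]$.

### 3.1 The interval based on a simple randomized estimator

Take $K(t,t')=1\{t<t'\}+\frac12 1\{t=t'\}$. The requirement on $\psi$ holds for every $n$, because $T'$ is stochastically increasing in $x$.

For a proportion $p\in[0,1]$, the resulting $Q$ is a draw from the equal mixture of $Beta(T,n-T+1)$ and $Beta(T+1,n-T)$. A zero first or second parameter means a point mass at 0 or 1, respectively. This mixture is the distribution associated with the mid-$p$ value of Lancaster (1961). The proof of Theorem 1 gives, for $0<p<1$,

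$$
Cover_{C_Q}(p)=\frac{m_u-m_l}{m+1}+\sum_{j=0}^1\int_0^{\pi_j}[w(\pi_j)-w(u)]\,du, \tag{6}
$$

where $\pi_0=(1-p)^n/2$ and $\pi_1=p^n/2$. By (4), the confidence coefficient is at least $1-\alpha$ whenever $(m+1)\alpha/2$ is an integer. So the negative result of Wang (2013) does not extend to randomized estimators. This estimator is wasteful, however, because its randomization is as large as the sampling error.

### 3.2 The interval based on an estimator within order $n^{-2/3}$ of the MLE

The excess noise comes from the averaging over $T'$ in (5). We undo most of it in advance by dividing by a normal characteristic function, as in the deconvolution kernels of Stefanski and Carroll (1990).

Extend $V$ to the real line as a continuous function that is constant on each side of $[a,b]$. Put $N=n^{1/3}$ and $k(s)=e^{-s^6}/(1+\beta^2s^2)$, where $\beta$ is a large constant. With $\varepsilon\sim N(0,1)$, define

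$$
K_n(t,t')=\frac12+\frac1{2\pi}\int_{-\infty}^{\infty}\frac{\sin\{s(t'-t)/N\}}{s}\,k(s)\,
E\exp\Big\{\frac{Ns^2}{2}V\Big(\frac{t+t'}{2n}+\frac{\varepsilon}{N}\Big)\Big\}ds. \tag{7}
$$

The argument of $V$ is symmetric in $(t,t')$, so $K_n(t,t')+K_n(t',t)=1$ exactly. The main work is to show that $\psi(t,\cdot)$ is a CDF although the integrand in (7) is exponentially large. We prove this for a suitable $\beta$ and all $n\ge n_0$. Let $Q_n$ be the resulting estimator for $n\ge n_0$, and the estimator of Section 3.1 for $n<n_0$.

**Theorem 2.** *Let $\Theta$ be compact. There are $\beta$ and $n_0$, depending only on the family and $\Theta$, for which $Q_n$ is well defined and self-dual for every $n$. Hence (4) holds for every $n$. Moreover, there are $c,C>0$ such that*

$$
P(|Q_n-\hat\theta|>rn^{-2/3}\mid\underline y)\le Ce^{-cr}\quad\text{for all }n\text{ and }r>0. \tag{8}
$$

*For each $(m,\alpha)$ and each compact interval $J$ in the interior of $\Theta$, there is $C'$ such that*

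$$
EL_{C_{Q_n}}(\theta)\le(1+C'n^{-1/3})A(n,m,\alpha)\sigma(\theta)\quad\text{for all }n\text{ and }\theta\in J. \tag{9}
$$

For a proportion, (4) holds on all of $[0,1]$, and $\sigma(p)=\sqrt{p(1-p)}$ in (9).

## 4 A lower bound for the expected length

Following Wang, Yu and Zhang (2024), we compare intervals by the area under the expected length curve.

**Theorem 3.** *Suppose the exponential family is not normal. Let $\Theta$ be any parameter interval, let $J$ be a nondegenerate compact interval in its interior, and fix $(m,\alpha)$. There are $c>0$ and $n_1$ such that, for $n\ge n_1$, every monotone tail-correct estimator $Q$, randomized or not, satisfies*

$$
\int_JEL_{C_Q}(\theta)\,d\theta\ge(1+cn^{-1/3})A(n,m,\alpha)\int_J\sigma(\theta)\,d\theta. \tag{10}
$$

For compact $\Theta$, Theorems 2 and 3 show that the smallest relative excess in this class has exact order $n^{-1/3}$. The normal family must be excluded, since $\bar y$ has no excess when $\Theta$ is the real line.

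The exponent has a simple heuristic explanation. Skewness contributes a phase of order $n\omega^3$ to the characteristic function of $T$ at frequency $\omega$, and (3) requires a phase of this order to be cancelled. It reaches order one at $\omega=n^{-1/3}$, where only noise of size $n^{1/3}$ or more has an effect. Such noise adds $n^{2/3}$ to a variance of order $n$. The proof does not assume that $Q$ is obtained by adding noise.

## 5 The bootstrap interval for a gamma mean

Let the $y_i$ be gamma with known shape $\nu$ and mean $\theta\in(0,\infty)$, so that $\sigma(\theta)=\theta/\sqrt\nu$. This covers an exponential mean, and a normal variance when the mean is known. Here the cost can be stated in terms of the confidence coefficient alone.

**Theorem 4.** *Let $\mathcal Q_n$ be the class of continuously distributed scale-equivariant estimators for which $C_Q$ has confidence coefficient at least $(m_u-m_l)/(m+1)$ for all $(m,\alpha)$. For each fixed $(m,\alpha)$ there are $c,C>0$ such that, for all large $n$ and all $\theta>0$,*

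$$
1+cn^{-1/3}\le\inf_{Q\in\mathcal Q_n}\frac{EL_{C_Q}(\theta)}{A(n,m,\alpha)\sigma(\theta)}\le1+Cn^{-1/3}.
$$

*One sequence of estimators attains the upper bound for every $(m,\alpha)$.*

## 6 Discussion

In the models of Theorems 2 and 4, the choice of estimator is enough to give the parametric bootstrap interval a correct confidence coefficient, with no first-order loss of length. The remaining loss comes from using one estimator with the percentile method at all levels. Guaranteed coverage by itself is cheaper: for a fixed $p\in(0,1)$, the Clopper–Pearson interval is longer than the normal approximation by a relative amount of order $n^{-1/2}$ (Thulin, 2014b).

The results have four limitations.

i) The constants in the upper and lower bounds are not matched, and we have not computed $\beta$ or $n_0$. The estimator in Section 3.1 is fully explicit.

ii) Theorem 3 does not cover nonmonotone estimators or estimators tuned to one level.

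iii) On a compact parameter space, Theorem 3 uses the two tails separately. We have not shown that (4) alone forces the loss there.

iv) We do not treat the nonparametric bootstrap or optimal length in the presence of nuisance parameters.

Coverage does extend to the difference $d=p_1-p_2$ of two proportions. From each of $\min(n_1,n_2)$ pairs $(x_i,y_i)$, choose $x_i$ or $1-y_i$ by a fair coin. This gives a Bernoulli sample with mean $(1+d)/2$. Compute $Q$ from it as in Section 3 and estimate $(p_1,p_2)$ by $(Q,1-Q)$. The bootstrap interval for $d$ then satisfies (4), although it discards information. Whether an efficient version exists remains open.

## 7 Appendix

Throughout, $c$ and $C$ denote positive constants that may change from line to line.

***Proof of Theorem 1.*** For interior $\theta$, write $H=F_Q(\theta)$. By the law of large numbers, $P(Q^B_{(m_l)}>\theta\mid Q)$ tends to 1 if $H<\alpha/2$ and to 0 if $H>\alpha/2$. The same holds for $P(Q^B_{(m_u)}<\theta\mid Q)$, with $1-F_Q(\theta^-)$ in place of $H$.

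*Self-duality is sufficient in (a), and gives (b).* Assume (3). By continuity in total variation, no $F_\theta$ has an interior atom, and $Q$ is monotone.

Let $a$ and $b$ be the ends of $\Theta$. For interior $\theta$, put $\pi_a=P_\theta(Q=a)$ and $\pi_b=P_\theta(Q=b)$. Both are at most $1/2$, because $F_\theta(\theta)=1/2$. If $Q$ is interior, then $H=1-F_\theta(Q)$. Taking limits in (3) gives $H=1-\pi_a$ if $Q=a$, and $H=\pi_b$ if $Q=b$. Hence

$$
H\ \stackrel{d}{=}\ \mathrm{median}(\pi_b,\,U,\,1-\pi_a),\qquad U\text{ uniform on }(0,1). \tag{11}
$$

The right side lies between $U$ and $1/2$. This proves tail-correctness. With (2) it also proves (4) at interior points, the equality for open $\Theta$, and (6).

If $a\in\Theta$ and $a<\theta<x<b$, then $P_\theta(Q^B_{(m_l)}\le x)\ge Cover_{C_Q}(\theta)$. Letting $\theta\downarrow a$ and then $x\downarrow a$ gives (4) at $a$. The end $b$ is treated in the same way.

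*Self-duality is necessary in (a).* Tail-correctness implies

$$
P_\theta(H\le h)\le h,\qquad P_\theta(1-F_Q(\theta^-)\le h)\le h\qquad(0\le h<1/2).
$$

Let $\mathcal N$ be the set of points that are atoms of some $F_\theta$. Each of them is an atom for some rational $\theta$, by continuity, so $\mathcal N$ is countable. Take interior $\theta,x\notin\mathcal N$, and put $u=F_\theta(x)$ and $v=F_x(\theta)$.

If $v<1/2$, the event $Q>x$ forces $H\le v$, so $u+v\ge1$. If $v>1/2$, the event $Q\le x$ forces $1-H\le1-v$, so $u+v\le1$. Both statements remain true with $u$ and $v$ exchanged. Now $u+v<1$ would put one of $u,v$ below $1/2$, and $u+v>1$ would put one above $1/2$. Therefore $u+v=1$.

For $x\notin\mathcal N$, the monotone function $F_x$ agrees off $\mathcal N$ with the continuous function $\theta\mapsto1-F_\theta(x)$. So the two agree at every interior point. The same argument in the other variable gives (3).

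*Part (c).* Letting $m\to\infty$ in (4) gives

$$
P_\theta(H\le u)+P_\theta(H\ge1-u)\le2u\qquad(0\le u<1/2). \tag{12}
$$

Suppose $d_0=F_{\theta_0}(\theta_1)+F_{\theta_1}(\theta_0)-1>0$. Label the two points so that $u_0=1-F_{\theta_0}(\theta_1)<1/2$, and apply (12) with $\theta=\theta_1$ and $u=u_0$. The event $Q\le\theta_0$ has probability $u_0+d_0$ and forces $H\ge1-u_0$. In particular $u_0>0$, so there is $\theta_2$ with $F_{\theta_2}(\theta_1)=u_0$. The event $Q>\theta_2$ forces $H\le u_0$. Thus

$$
u_1:=1-F_{\theta_1}(\theta_2)\le u_0-d_0,\qquad d_1:=F_{\theta_1}(\theta_2)+F_{\theta_2}(\theta_1)-1=u_0-u_1\ge d_0 .
$$

Iterating gives $0\le u_j\le u_0-jd_0$ for all $j$, which is impossible. So $F_\theta(x)+F_x(\theta)\le1$ everywhere. Replacing $(\theta,Q)$ by $(-\theta,-Q)$ gives the reverse inequality. $\square$

***Proof of Theorem 2.*** In Steps 1 and 2, the constants $C$ and those in $O(\cdot)$ depend only on the family and $\Theta$. They do not depend on $\beta$, $n$, $t\in\mathbb R$ or $x\in\Theta$.

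*Step 1: a transform estimate.* Put

$$
D=\frac{nx-t}{N},\qquad \bar x=\frac{x+t/n}{2},\qquad \lambda=\frac N2\{V(\bar x)-V(x)\}.
$$

Since $V$ is bounded and Lipschitz,

$$
|\lambda|\le C\min(N,|D|/N),\qquad\text{and so}\qquad|\lambda|^{3/2}\le C|D|/\sqrt N. \tag{13}
$$

For large $n$, the function

$$
\Gamma(s)=E_x\exp\Big\{\frac{is(T'-t)}N+\frac{Ns^2}2V\Big(\frac{t+T'}{2n}+\frac\varepsilon N\Big)\Big\}
$$

is analytic on the strip $|\mathrm{Im}\,s|\le1$. We claim that on this strip

$$
\Gamma(s)=e^{isD+\lambda s^2}\mu(s),\qquad \partial_x\Gamma(s)=N^2e^{isD+\lambda s^2}\{is\mu(s)+\mu_1(s)\}, \tag{14}
$$

where $|\mu(s)|+N|\mu_1(s)|\le Ce^{C|s|^4}$.

Let $M(x,\zeta)=E_xe^{\zeta(y_1-x)}$. There is $r_0>0$ such that, for $|\mathrm{Re}\,\zeta|\le r_0$,

$$
|M|\le|e^{V(x)\zeta^2/2}|\exp\{C\min(|\zeta|^2,|\zeta|^3)\},\qquad|\partial_xM|\le C|\zeta|^2. \tag{15}
$$

Near $\zeta=0$ this follows from Taylor's formula. Elsewhere it holds because $E_xe^{\zeta y_1}$ and its $x$-derivative are bounded for $|\mathrm{Re}\,\zeta|\le r_0$. This includes the Bernoulli endpoints, where $E_xe^{\zeta y_1}=1+x(e^\zeta-1)$.

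Write $W=T'-nx$. The argument of $V$ in $\Gamma$ is $\bar x+u/N$, where $u=\varepsilon+W/(2N^2)$. Given $W$, the variable $u$ has density

$$
\phi\Big(u-\frac W{2N^2}\Big)=\frac1{2\pi}\int\exp\Big\{\frac{z^2}2-zu+\frac{zW}{2N^2}\Big\}d\xi,\qquad z=\rho+i\xi,
$$

for any real $\rho$. Choose $\rho=\mathrm{median}(-N,u,N)$ and put $\zeta=is/N+z/(2N^2)$, so that $\mathrm{Re}\,\zeta=O(1/N)$. Taking the expectation over $W$ gives the first identity in (14), with

$$
\mu(s)=\frac1{2\pi}\iint\exp\Big\{\frac{Ns^2}2\big[V(\bar x+\tfrac uN)-V(\bar x)\big]+\frac{z^2}2-zu\Big\}\,e^{Ns^2V(x)/2}M(x,\zeta)^n\,d\xi\,du. \tag{16}
$$

As $\rho^2\le\rho u$, the first exponential has modulus at most $\exp(C|s|^2|\rho|-\rho u/2-\xi^2/2)$. For the other factors, use (15) together with

$$
n\zeta^2=-Ns^2+isz+\frac{z^2}{4N},\qquad n\min(|\zeta|^2,|\zeta|^3)\le C\Big(|s|^3+\frac{|z|^2}N\Big).
$$

The last inequality follows by using the cube when $is/N$ is the larger term of $\zeta$, and the square otherwise. Hence

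$$
|e^{Ns^2V(x)/2}M^n|\le\exp\{C(|s||z|+|s|^3+|z|^2/N)\}.
$$

Now $|z|^2\le\rho u+\xi^2$ and $C(|s|^2+|s|)|z|\le|z|^2/8+C'(1+|s|^4)$. So, for large $n$, the integrand in (16) is bounded by

$$
C\exp\{C|s|^4-(\rho u+\xi^2)/4\}.
$$

Since $\rho u\ge\min(u^2,|u|)$, this proves the bound on $\mu$.

For the derivative, hold the centering $nx$ and the point $\bar x$ fixed, and differentiate only the law of $T'$. We have $E_{x'}e^{\zeta W}=e^{n\zeta(x'-x)}M(x',\zeta)^n$, whose derivative at $x'=x$ is

$$
N^2\Big\{isM^n+\frac z{2N}M^n+NM^{n-1}\partial_xM\Big\}.
$$

Thus $\mu_1$ is (16) with $M^n$ replaced by the last two terms in braces. By (15), $N|\partial_xM|\le C(|s|^2+|z|^2)/N$. Also, $M^{n-1}$ obeys the bound used for $M^n$ up to a factor $\exp\{C(|s|^2+|z|^2)/N^2\}$. The same integration proves the bound on $\mu_1$ and justifies the differentiation. This establishes (14).

Finally, $\mu(0)=1$ and $\mu$ is bounded on the unit disc. The Schwarz lemma gives $\mu(\pm i/\beta)=1+O(1/\beta)$.

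*Step 2: $\psi(t,\cdot)$ is a CDF.* By (5) and (7),

$$
\psi(t,x)=\frac12+\frac1{2\pi i}\,\mathrm{PV}\!\!\int\Gamma(s)k(s)\frac{ds}s .
$$

Let $\beta\ge4$ and $D\ge0$. Move the contour to $\mathrm{Im}\,s=1$. Half the residue at 0 and the full residue at $i/\beta$ give

$$
\psi(t,x)=1-\frac12e^{\beta^{-6}}\Gamma(i/\beta)+\frac1{2\pi i}\int_{\mathrm{Im}\,s=1}\Gamma(s)k(s)\frac{ds}s .
$$

On the new line, $|k(s)|\le C\beta^{-2}e^{-|s|^6/2}$. By (13) and (14), for large $n$, both the last integral and $N^{-2}$ times its $x$-derivative are bounded by

$$
C\beta^{-2}\exp(-D+C|\lambda|^{3/2})\le C\beta^{-2}e^{-D/2}.
$$

Put $B=\exp(-D/\beta-\lambda/\beta^2)$. By (13), $e^{-D/2}\le B\le e^{-D/(2\beta)}$ for large $n$. If also $N\ge\beta^2$, then (14) at $s=i/\beta$ yields

$$
1-\psi=\frac B2\{1+O(1/\beta)\},\qquad\partial_x\psi=\frac{N^2B}{2\beta}\{1+O(1/\beta)\}.
$$

For $D\le0$, move the contour to $\mathrm{Im}\,s=-1$. This gives the same two formulas with $\psi$ in place of $1-\psi$ and $|D|$ in place of $D$.

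Fix $\beta$ so that the $O(1/\beta)$ terms are smaller than $1/2$ in absolute value, and then fix $n_0$. For $n\ge n_0$ we obtain $0<\psi<1$, $\partial_x\psi>0$ and

$$
|\psi(t,x)-1\{t\le nx\}|\le\exp\{-|nx-t|/(2\beta N)\}. \tag{17}
$$

So $Q_n$ is well defined and self-dual, and (17) gives (8). Since $\Theta$ is bounded, enlarging the constants covers $n<n_0$ in (8) and (9).

*Step 3: the expected length.* Let $J'$ be a compact neighborhood of $J$ in the interior of $\Theta$. Take $x\in J'$ and $|v-x|\le n^{-2/5}$. Put

$$
z=\sqrt n(v-x)/\sigma(x),\quad W=T-nv,\quad\delta=\eta(x)-\eta(v),\quad g(t)=\psi(t,v)-1\{t\le nv\}.
$$

Then

$$
F_x(v)-P_x(\bar y\le v)=E_xg(T)=e^{-nI}E_v[g(T)e^{\delta W}],
$$

where $I=\kappa(\eta(x))-\kappa(\eta(v))-\delta v\ge cz^2/n$.

Because $F_v(v)=1/2$, the Berry–Esseen theorem gives $E_vg(T)=O(n^{-1/2})$. It also gives $P_v(|W|\le jN)\le CjN/\sqrt n$ for $j\ge1$. Since $N\delta\to0$, (17) implies

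$$
E_v|g(T)(e^{\delta W}-1)|\le|\delta|E_v\big[|W|e^{-|W|/(4\beta N)}\big]\le C|\delta|N^2/\sqrt n\le C|z|n^{-1/3}.
$$

Consequently $|F_x(v)-\Phi(z)|\le Cn^{-1/2}+Cn^{-1/3}|z|e^{-cz^2}$.

For $|v-x|>n^{-2/5}$, Chernoff's bound and (8) show that $F_x(v)$ is within $Ce^{-cn^{1/5}}$ of 0 or 1. As $w$ is Lipschitz and vanishes at 0 and 1,

$$
\int_\Theta w(F_x(v))\,dv=A(n,m,\alpha)\sigma(x)+O(n^{-5/6})\quad\text{uniformly in }x\in J'.
$$

Uniformly in $\theta\in J$, $P_\theta(Q_n\notin J')=O(1/n)$ and $E_\theta|Q_n-\theta|=O(n^{-1/2})$. Now (9) follows from (2). $\square$

***Proof of Theorem 3.*** Suppose the theorem is false. By Theorem 1(a), along a subsequence of $n$ there are self-dual estimators $Q$ with

$$
\int_JEL_{C_Q}\le\{1+o(n^{-1/3})\}A(n,m,\alpha)\int_J\sigma. \tag{18}
$$

Steps 1 and 2 deduce that $Q-\bar y=o_P(n^{-2/3})$ for most $\theta$. Step 3 shows that this is incompatible with (3). All error terms are uniform over $J$.

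*Step 1: a consequence of (18).* Define

$$
Z_\theta=\sqrt n(\bar y-\theta)/\sigma(\theta),\qquad Y_\theta=-\Phi^{-1}(F_Q(\theta))\in[-\infty,\infty].
$$

For every outcome, $Y_\theta$ is nonincreasing in $\theta$. By (11), $P_\theta(|Y_\theta|\le r)\ge2\Phi(r)-1$. Put

$$
\langle z\rangle=\mathrm{median}(1,|z|,5),\qquad\Delta_\theta=(\langle Y_\theta\rangle-\langle Z_\theta\rangle)^2 .
$$

Let $J_n$ be $J$ shortened by $n^{-2/5}$ at each end. We exchange the order of integration in (2), as in Pratt (1961):

$$
\int_JEL_{C_Q}\ge\int_{J_n}E_\theta[w(\Phi(Y_\theta))R_\theta]\,d\theta,\qquad R_\theta=\int_J\frac{dP_x}{dP_\theta}\,dx.
$$

For $x=\theta+h\sigma(\theta)/\sqrt n\in J$,

$$
\log\frac{dP_x}{dP_\theta}=hZ_\theta-\frac{h^2}2+O\Big(\frac{h^2|Z_\theta|+|h|^3}{\sqrt n}\Big). \tag{19}
$$

Let $r_n=\sqrt{2\log n}$ and $\ell(z)=1/\phi(\min(|z|,r_n))$. When $|Z_\theta|\le r_n$, (19) shows that the part of $R_\theta$ coming from $|h|\le2r_n$ equals $\{1+o(n^{-2/5})\}\sigma(\theta)\ell(Z_\theta)/\sqrt n$. This part is a convex function of $Z_\theta$ and is larger at $\pm r_n$ than at 0. Hence, for all values of $Z_\theta$,

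$$
R_\theta\ge(1-n^{-2/5})\sigma(\theta)\ell(Z_\theta)/\sqrt n .
$$

For $0<r\le r_n$, let $I_Y=1\{|Y_\theta|\le r\}$ and $I_Z=1\{|Z_\theta|\le r\}$. The product $(I_Y-I_Z)(\ell(Z_\theta)-\ell(r))$ is nonnegative, so

$$
E_\theta[I_Y\ell(Z_\theta)]=E_\theta[I_Z\ell(Z_\theta)]+\ell(r)E_\theta(I_Y-I_Z)+E_\theta\big[|I_Y-I_Z|\,|\ell(Z_\theta)-\ell(r)|\big].
$$

By the Berry–Esseen theorem, the first two terms add up to at least $2r-C\ell(r)/\sqrt n$. If $r$ lies strictly between $\langle Y_\theta\rangle$ and $\langle Z_\theta\rangle$, the variable inside the last expectation is at least $c|r-\langle Z_\theta\rangle|$.

Write $w(\Phi(y))=\int_{|y|}^\infty q(r)dr$, where $q(r)=-w'(\Phi(r))\phi(r)$. Then $0\le q\le C\phi$ on $(0,\infty)$, $q\ge c$ on $[1,5]$, and $\int_0^\infty2rq(r)dr=\sqrt nA(n,m,\alpha)$. Multiply the preceding identity by $q(r)$ and integrate over $(0,r_n)$ to get

$$
E_\theta[w(\Phi(Y_\theta))\ell(Z_\theta)]\ge\sqrt nA(n,m,\alpha)+cE_\theta\Delta_\theta-Cr_n/\sqrt n .
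$$

Comparing with (18), and noting that $n^{-2/5}=o(n^{-1/3})$, we obtain

$$
\int_{J_n}E_\theta\Delta_\theta\,d\theta=o(n^{-1/3}). \tag{20}
$$

*Step 2: $Q$ is close to $\bar y$.* Let $J'$ be a compact interval in the interior of $J$, and fix $L>0$. For $\theta\in J'$, write

$$
Z=Z_\theta,\qquad\xi=\sqrt n(Q-\bar y)/\sigma(\theta),\qquad x=x(h)=\theta+h\sigma(\theta)/\sqrt n .
$$

We claim that, on the event $|Z|\le L$,

$$
\int_{-L-5}^{L+5}\Delta_{x(h)}\,dh\ge c\min(\xi^2,1)-C/n. \tag{21}
$$

Note first that $Z_x=Z-h+O(n^{-1/2})$. Next, by (3), $F_v(x)=P_x(Q>v)$ is the power at $x$ of a test of size $1/2$ at $v$. Apply the Neyman–Pearson lemma and the Berry–Esseen theorem to this test and to its complement. When $x$ and $v$ are within $O(n^{-1/2})$ of $\theta$, they give

$$
|\Phi^{-1}(F_v(x))|\le\sqrt n|x-v|/\sigma(\theta)+O(n^{-1/2}).
$$

Suppose $0\le\xi\le3$, and take $v=Q$. For $h-Z\in[4,5]$ we get $\langle Y_x\rangle\le h-Z-\xi+O(n^{-1/2})$, whereas $\langle Z_x\rangle=h-Z+O(n^{-1/2})$. So $\Delta_x\ge\xi^2/2-C/n$ on this range.

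Suppose $\xi>3$. For $h-Z\in[1,3]$ we have $x<Q$, so $F_Q(x)\le F_x(x)=1/2$ and $Y_x\ge0$. On this range $\langle Y_x\rangle$ is therefore nonincreasing in $h$, whereas $\langle Z_x\rangle=h-Z+o(1)$. The integral of $\Delta_x$ over the range is at least $2/3-o(1)$.

The case $\xi<0$ is symmetric, which proves (21).

By (19), $dP_x/dP_\theta\ge c$ when $|Z|\le L$ and $|h|\le L+5$. For fixed $h$, the map $\theta\mapsto x$ sends $J'$ into $J_n$ and has derivative $1+o(1)$. Thus (20) and (21) give

$$
\int_{J'}E_\theta[\min(\xi^2,1);\,|Z|\le L]\,d\theta=o(n^{-1/3}).
$$

Since $L$ is arbitrary, $n^{2/3}(Q-\bar y)\to0$ in measure under $d\theta\,dP_\theta$ on $J'$.

*Step 3: a contradiction at a high frequency.* The skewness $\gamma=\kappa'''/\sigma^3$ is analytic, and it is not identically zero because the family is not normal. Choose a nondegenerate $J'$ on which $\gamma\ne0$. Fix $\lambda>0$ with $|\gamma|\lambda^3/12<\pi/2$ on $J'$.

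Reparametrize by $s=\int^\theta dx/\sigma(x)$. Let $S$ be the value of $s$ at the point of $J$ nearest to $Q$. By Step 2 and Taylor's formula,

$$
d_n(s):=E_s\min\{1,\,n^{2/3}|S-s-Z/\sqrt n|\}\quad\text{satisfies}\quad\int_{s(J')}d_n(s)\,ds\to0 .
$$

Fix a small $\delta>0$. For a center $s_0$ with $I=[s_0-\delta,s_0+\delta]\subset s(J')$, put $\chi(s)=\exp\{-\sqrt n(s-s_0)^2\}$. Averaging over $s_0$ shows that $s_0=s_0(n)$ can be chosen so that

$$
\int_I\chi\,d_n=o(n^{-1/4}). \tag{22}
$$

Put

$$
\omega=\lambda n^{2/3},\quad g(s)=\chi(s)e^{i\omega s},\quad f=\overline{g(S)}\,1\{S\in I\},\quad G(s)=E_sf .
$$

By (3), the real kernel $P_s(S\le x)-1/2$ is antisymmetric in $(s,x)$. Its integral against $g'(s)\overline{g'(x)}$ over $I^2$ is therefore purely imaginary. The integral over $x$ alone equals $-G(s)+O(e^{-\delta^2\sqrt n})$. Hence

$$
\mathrm{Re}\int_Ig'(s)G(s)\,ds=O(ne^{-\delta^2\sqrt n}). \tag{23}
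$$

We now evaluate this integral by moving the contour. The function $G$ is analytic in a fixed complex neighborhood of $s(J')$, and

$$
G(s+u)=E_s\Big[f\exp\big\{\tau\sigma\sqrt nZ-n[\kappa(\eta+\tau)-\kappa(\eta)-\tau\kappa'(\eta)]\big\}\Big],
$$

where $\eta=\eta(s)$ and $\tau=\eta(s+u)-\eta(s)$. From $d\eta/ds=1/\sigma$ and $d\sigma/ds=\gamma\sigma/2$ we get

$$
\sigma\tau=u-\frac{\gamma u^2}4+O(|u|^3),\qquad\kappa(\eta+\tau)-\kappa(\eta)-\tau\kappa'(\eta)=\frac{u^2}2-\frac{\gamma u^3}{12}+O(|u|^4).
$$

Let $h_n=\omega/n=\lambda n^{-1/3}$. Since $|f|\le1$ and $E_se^{|Z|}$ is bounded for large $n$, we have, for $0\le h\le h_n$,

$$
G(s+ih)=\exp\Big\{\frac{nh^2}2-\frac{i\gamma(s)nh^3}{12}\Big\}\big\{E_s[fe^{ih\sqrt nZ}]+O(n^{-1/6})\big\}. \tag{24}
$$

Move the integral in (23) to $I+ih_n$. By (24), the two vertical sides contribute $O(ne^{Cn^{1/3}-\delta^2\sqrt n})$. On the horizontal side,

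$$
g'(s+ih_n)=i\omega e^{-nh_n^2}e^{i\omega s}\chi(s)\{1+O(n^{1/6}|s-s_0|+n^{-1/6})\}.
$$

The function $\chi$ has Lipschitz constant $O(n^{1/4})$ on the real line, so

$$
e^{i\omega s}E_s[fe^{ih_n\sqrt nZ}]=E_s\big[\chi(S)1\{S\in I\}e^{i\omega(s+Z/\sqrt n-S)}\big]=\chi(s)+O(d_n(s))+o(1).
$$

We also have $\int_I\chi^2\sim\sqrt{\pi/2}\,n^{-1/4}$ and $\int\chi(s)n^{1/6}|s-s_0|ds=o(n^{-1/4})$. Combining these facts with (22) and (24) gives

$$
\mathrm{Re}\int_Ig'G=\omega\,n^{-1/4}e^{-\lambda^2n^{1/3}/2}\Big\{\sqrt{\frac\pi2}\,\sin\frac{\gamma(s_0)\lambda^3}{12}+o(1)\Big\}.
$$

The sine is bounded away from zero. Since $n^{1/3}=o(\sqrt n)$, this contradicts (23). $\square$

***Proof of Theorem 4.*** Every $Q\in\mathcal Q_n$ satisfies the conditions of Theorem 1(c), so it is self-dual. By equivariance, $EL_{C_Q}(\theta)/\sigma(\theta)$ does not depend on $\theta$. The lower bound follows from Theorem 3.

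For the upper bound, put $b_n=E\log(\bar y/\theta)=O(1/n)$ and $X=\log(\bar y/\theta)-b_n$. The function $L(\omega)=\log Ee^{i\omega X}$ is analytic for $|\mathrm{Im}\,\omega|\le n\nu/2$. The series for the derivatives of the log-gamma function gives, on this strip,

$$
|L'''(\omega)|\le2\sum_{j\ge0}(n\nu/2+j)^{-3}\le C/n^2 .
$$

Let $L_o$ be the odd part of $L$. Since $L'(0)=0$, we have $|L_o(\omega)|\le C|\omega|^3/n^2$. With $N$ and $k$ as in Section 3.2, define

$$
\mu(s)=\exp\{-L_o(N^2s)\},\qquad g(D)=\frac1{2\pi}\int e^{-isD}k(s)\mu(s)\,ds .
$$

The function $g$ is real, because $\mu(-s)=\overline{\mu(s)}$ for real $s$. For large $n$, $|\mu(s)|\le e^{C|s|^3}$ on $|\mathrm{Im}\,s|\le1$, and $\mu(\pm i/\beta)=1+O(1/\beta)$. Move the contour to $\mathrm{Im}\,s=-1$ if $D\ge0$, and to $\mathrm{Im}\,s=1$ if $D<0$. This gives

$$
g(D)=\frac{e^{-|D|/\beta}}{2\beta}\{1+O(1/\beta)\}+O(\beta^{-2}e^{-|D|}).
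$$

For a fixed large $\beta$, $g$ is therefore a probability density with characteristic function $k\mu$. It has mean zero, and its tails are exponential uniformly in $n$.

Draw $\xi$ from $g$ independently of the data, and set $Q=\bar y\exp(\xi/N^2-b_n)$. The characteristic function of $\log(Q/\theta)$ is $k(\omega/N^2)e^{L(\omega)-L_o(\omega)}$, which is even. So $\log(Q/\theta)$ is continuous and symmetric, (3) holds, and $Q\in\mathcal Q_n$.

Put $R=Q/\theta$. By (2),

$$
EL_{C_Q}(\theta)=\theta\,ER\int w(P(R\le x))\,dx .
$$

We have $E|R-\bar y/\theta-\xi/N^2|=O(1/n)$, so $ER=1+O(1/n)$. By the mean central limit theorem (Esseen, 1958), the CDF of a standardized sum of $n$ i.i.d. variables with finite third moment is within $O(n^{-1/2})$ of $\Phi$ in $L^1$. Hence the CDF of $\bar y/\theta$ is within $O(1/n)$ of that of $N(1,1/(n\nu))$ in $L^1$. Adding the independent centered variable $\xi/N^2$ changes this normal CDF by $O(N^{-4}\sqrt n)=O(n^{-5/6})$ in $L^1$, by Taylor's formula. Since $w$ is Lipschitz,

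$$
EL_{C_Q}(\theta)=\theta\{A(n,m,\alpha)/\sqrt\nu+O(n^{-5/6})\},
$$

which is the upper bound. $\square$
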